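\documentclass[preprint,10pt,3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}
\title{The memory cost of accelerating two splittings by a minimum residual technique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much of its history a minimum residual method with two splittings must keep in order to match the field-of-values bound for unrestarted GMRES with the better splitting. The methods considered apply both splittings to the current residual and search over $m$ linear combinations of past preconditioned residuals and iterates. The combinations may change from step to step in any way that can be updated recursively, but they are prescribed independently of the data. In exact arithmetic and over a horizon of $N$ steps, the best such method falls behind the GMRES bound by a worst-case factor $N^{\exp(-\Theta(m/\log N))}$, up to constants. Hence the loss is a power of $N$ whenever $m=O(\log N)$, and the memory required for a bounded loss has the exact order $\log N\log\log N$. The main contribution is the lower bound. It persists when the two splittings are arbitrarily close and all previous corrections are stored free of charge.
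\end{abstract}
\end{frontmatter}

\section{Introduction}

Suppose that a linear system
\begin{equation}\label{main}
Ax=b,\qquad A\in\R^{n\times n}\ \text{nonsingular},
\end{equation}
is to be solved with the help of two nonsingular splitting matrices $\tilde M$ and $\hat M$. A minimum residual method can use both without being told which is better: it stores some vectors computed so far and lets a small least-squares problem combine them. Our subject is the relation between the number of stored vectors and the speed that such a method can guarantee.

We begin with some notation. We write $\cH(W)=(W+W^T)/2$ and $\cS(W)=(W-W^T)/2$, and we use $\preceq$ for the order on Hermitian matrices. With $\langle x,y\rangle=x^*y$, the field of values of $W$ is
\[
\cF(W)=\{\langle y,Wy\rangle: y\in\mathbb C^n,\ \|y\|=1\}.
\]
For a compact convex set $\Omega\not\ni0$, let $g_\Omega$ be the Green function of its complement with pole at infinity, and put $g(\Omega)=g_\Omega(0)$. For a single point this value is $+\infty$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

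Beckermann \cite{Beck} proved that if $\cF(A\tilde M^{-1})\subset\Omega$, then unrestarted GMRES, preconditioned on the right by $\tilde M$, satisfies
\begin{equation}\label{gmres}
\|r^{(k)}\|\le3e^{-kg(\Omega)}\|r^{(0)}\|.
\end{equation}
Thus $O(1/g(\Omega))$ steps halve the residual. This order is optimal for the class of matrices described by $\Omega$; see \cite{Chen} for a recent treatment that covers all transpose-free algorithms. However, GMRES stores one more vector at every step.

Methods of fixed storage have been proposed as an alternative. Yang, Cao and Wu \cite{Yang} attach a one-dimensional residual minimization to each half of the Hermitian and skew-Hermitian splitting iteration. The two-step two-dimensional minimum residual (TSTMR) method of Beik, Benzi and Najafi-Kalyani \cite{BBN} allows two arbitrary splittings and also keeps the preceding preconditioned residual of each. It converges provided that
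\begin{equation}\label{cond}
0\notin\cF(A\tilde M^{-1})\cap\cF(A\hat M^{-1}),
\end{equation}
so one good splitting is enough. Several preconditioners are also combined within one minimization in \cite{Ayuso,BG}.

The estimate in \cite{BBN}, like the standard estimates for truncated methods \cite{EES,Spillane}, comes from a single step and does not improve when more vectors are kept. The Faber--Manteuffel theorem \cite{FM} shows that short recurrences cannot in general reproduce the optimal iterates, but it does not exclude that they attain the optimal rate. This leaves the quantitative version of \eqref{cond} open: how much memory is needed to be as fast as \eqref{gmres} for the better of the two splittings?

We answer this question for methods that apply both splittings to the current residual and keep $m$ linear combinations of the past, with coefficients prescribed independently of the data. Sliding windows, restarts, checkpoints and running averages with arbitrary time-dependent weights all belong to this class. Let $\Delta_N(m)$ be the least worst-case factor by which such a method falls behind \eqref{gmres} over $N$ steps. We prove that
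\[
c\,N^{\,c\exp(-Cm/\log N)}\le\Delta_N(m)\le C\,N^{\,C\exp(-cm/\log N)}.
\]
In particular, no fixed number of stored vectors gives the rate of GMRES in this class, and neither does a logarithmic number. The threshold lies at the order $\log N\log\log N$.

The lower bound is the main result. By duality, a fast method produces a triangular matrix whose off-diagonal blocks have low rank and which is almost extremal in an inequality for triangular truncation. We show that such a matrix has to resemble the Hilbert transform on many scales around one common point. Each of these scales then contributes to the rank of the same block.

Several ideas come from earlier work. Semidefinite duality for subspace searches is due to Drori and Taylor \cite{DT}, in convex optimization. Kuruzov, Dorofeev and Gasnikov \cite{KDG} study subspace searches with filtered histories for strongly convex minimization, and also bound their memory from below. The nonsymmetric problem treated here is a different one. The product of two logarithms is familiar from the numerical rank of Cauchy matrices \cite{BT}. Our upper bound uses exponential sums to compress a history \cite{LS} and rational approximation with geometrically spaced poles \cite{Newman}.

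Section~\ref{sec2} defines the methods and states the main theorem. The lower bound is proved in Section~\ref{sec3} and the matching upper bound in Section~\ref{sec4}. Section~\ref{sec5} contains concluding remarks.

\section{The class of methods and its optimal speed}\label{sec2}

A \emph{memory} is a sequence $\mathcal V=(V_k)_{k\ge0}$ of subspaces $V_k\subset\R^{k+1}$ such that
\begin{equation}\label{nest}
e_k\in V_k\subset V_{k-1}+\spn\{e_k\}.
\end{equation}
Coordinates are numbered from $0$, shorter vectors are padded with zeros, and $V_{-1}=\{0\}$. The \emph{size} of $\mathcal V$ is $\sup_k\dim V_k$. Given iterates $x^{(0)},\dots,x^{(k)}$ with residuals $r^{(l)}=b-Ax^{(l)}$, put $r[v]=\sum_lv_lr^{(l)}$ and
\[
\mathcal Z_k=\spn\Big\{\tilde M^{-1}r[v],\ \hat M^{-1}r[v],\ \sum_lv_l\big(x^{(l)}-x^{(k)}\big):\ v\in V_k\Big\}.
\]
The method with memory $\mathcal V$ is
\begin{equation}\label{method}
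x^{(k+1)}=\operatorname*{argmin}_{x\in x^{(k)}+\mathcal Z_k}\|b-Ax\|.
\end{equation}
Condition \eqref{nest} says that the stored sums can be updated without recourse to discarded vectors. A memory of size $m$ therefore needs $O(m)$ vectors and one solve with each splitting per step. The choice $V_k=\spn\{e_k,e_{k-1}\}$ gives the search directions of TSTMR, with both solves applied to the same residual, together with the last correction.

The residual norms of \eqref{method} are nonincreasing. Moreover, $r^{(k)}$ is orthogonal to $A\mathcal Z_{k-1}$, which contains $r^{(k-1)}-r^{(k)}$. Hence, for $B=A\tilde M^{-1}$ or $B=A\hat M^{-1}$ and every $v\in V_{k-1}$,
\begin{equation}\label{orth}
\sum_{l<k}v_l\langle r^{(k)},Br^{(l)}\rangle=0,\qquad
\sum_{l<k}v_l\langle r^{(k)},r^{(l)}\rangle=\|r^{(k)}\|^2\sum_{l<k}v_l.
\end{equation}

We define the \emph{delay} $\Delta_N(\mathcal V)$ as the supremum of $Ng(\Omega)$ over all systems \eqref{main} of any order, all splittings and initial guesses, and all compact convex sets $\Omega\not\ni0$ such that
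\[
\cF(A\tilde M^{-1})\subset\Omega\ \text{ or }\ \cF(A\hat M^{-1})\subset\Omega,
\qquad\text{and}\qquad\|r^{(N)}\|>\tfrac12\|r^{(0)}\|.
\]
Thus the method has not yet halved the residual after $N$ steps, whereas by \eqref{gmres} GMRES with the good splitting does so within $\lceil\log6/g(\Omega)\rceil$ steps. Let $\Delta_N(m)$ be the infimum of $\Delta_N(\mathcal V)$ over the memories of size at most $m$. The memory is allowed to depend on $N$.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $N\ge2$ and $m\ge1$,
\begin{equation}\label{tradeoff}
c\,N^{\,c\exp(-Cm/\log N)}\le\Delta_N(m)\le C\,N^{\,C\exp(-cm/\log N)}.
\end{equation}
\end{thm}

\begin{rem}
If $m=O(\log N)$, the delay is at least a positive power of $N$. If $m$ is at most a small multiple of $\log N\log\log N$, it is still at least $c\exp(c\sqrt{\log N})$. If $m$ is at least a large multiple of $\log N\log\log N$, it is bounded.
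\end{rem}

\section{A lower bound for arbitrary memories}\label{sec3}

\subsection{Triangular matrices with a narrow field of values}\label{sub31}

We write $\|\cdot\|_p$ for the Schatten norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle_F$ for the Frobenius norm and inner product. A real lower triangular matrix $Y$ is called \emph{$\tau$-sectorial} if
\[
\pm i\,\cS(Y)\preceq\tau\,\cH(Y).
\]
In particular, $\cH(Y)\succeq0$. A \emph{corner} of a matrix is a submatrix formed by the rows of index at least $k$ and the columns of index less than $k$. For a family $\mathcal I$ of disjoint intervals of indices, listed from left to right, let $Q_{\mathcal I}$ have the columns $\one_I/\sqrt{|I|}$, $I\in\mathcal I$, and put $X_{\mathcal I}=Q_{\mathcal I}^TXQ_{\mathcal I}$. If $X$ is lower triangular, then so is $X_{\mathcal I}$.

Fix an integer $d\ge1$ and set
\[
\varepsilon=c_0e^{-10d},\qquad\eta=\varepsilon^{10},\qquad\tau=\eta^4,\qquad a=\frac2\pi\arctan\tau.
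\]
Choose an even integer $q$ such that $w=\log q$ lies in $[\eta^{-2},\eta^{-2}+1]$, and put $\nu=\lceil dw/2\rceil$. Here $c_0$ is a sufficiently small absolute constant. The other constants in this subsection depend on neither $c_0$ nor $d$.

We shall use Matsaev's theorem \cite[Chapter III]{GK}: for $2\le p<\infty$, taking the strictly lower triangular part of a matrix increases $\|\cdot\|_p$ by at most a factor $Cp$.

\begin{prop}\label{prop:norm}
There is a number $\tau'=\tau(1+C\tau w)$ with the following property. If $Y$ is $\tau$-sectorial, of order at most $kq$, with diagonal entries at most $1$, and if $U$ has $k$ orthonormal columns, then $\|\cS(Y)U\|_F\le\tau'\sqrt k$.
\end{prop}

\begin{proof}
Let $K=\cS(Y)$ and $Z=\cH(Y)$, and let $O$ be the off-diagonal part of $Z$. If $y$ is a unit eigenvector of $iK$ with eigenvalue $\lambda$, then $|\lambda|\le\tau\langle y,Zy\rangle$. So the singular values of $K$ are weakly majorized by those of $\tau Z$, and every unitarily invariant norm of $K$ is at most that of $\tau Z$.

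The matrices $O$ and $K$ have the same strictly lower triangular part. Matsaev's theorem with $p=w$ gives
\[
\|O\|_w\le Cw\|K\|_w\le Cw\tau\big(\|O\|_w+(kq)^{1/w}\big).
\]
Since $q^{1/w}=e$ and $w\tau\le2\eta^2$ is small, $\|O\|_w\le Cw\tau k^{1/w}$.

Let $\|\cdot\|_{(k)}$ be the Euclidean norm of the $k$ largest singular values, which is a unitarily invariant norm. H\"older's inequality yields $\|O\|_{(k)}\le Cw\tau\sqrt k$. Therefore
\[
\|KU\|_F\le\|K\|_{(k)}\le\tau\|Z\|_{(k)}\le\tau(1+Cw\tau)\sqrt k.\qedhere
\]
\end{proof}

Let $\Sigma$ be the $q\times q$ matrix with entries $\Sigma_{jl}=\operatorname{sgn}(j-l)$. It is skew-circulant. Its eigenvectors are $(e^{ij\omega})_j$, where $\omega$ runs over the odd multiples of $\pi/q$ in $(-\pi,\pi)$, and its eigenvalues are $-i\cot(\omega/2)$. Consequently
\begin{equation}\label{sigma}
\|\Sigma\|_1=\frac2\pi qw+O(q).
\end{equation}
In the polar decomposition $\Sigma=J|\Sigma|$, the orthogonal factor $J$ is a discrete Hilbert transform, with eigenvalues $-i\operatorname{sgn}\omega$ and entries
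\begin{equation}\label{J}
J_{jl}=\frac{2}{q\sin(\pi(j-l)/q)}\quad(j-l\text{ odd}),\qquad J_{jl}=0\quad(j-l\text{ even}).
\end{equation}
Among all contractions $E$, the matrix $J$ maximizes $\langle E,\Sigma\rangle_F$. The next result describes the near-maximizers.

\begin{prop}\label{prop:stab}
Let $E\in\R^{q\times q}$ satisfy $\|E\|\le1$ and $\langle E,\Sigma\rangle_F\ge(1-\eta)\frac2\pi qw$. Then at least half of the indices $j$ are \emph{good} in the following sense. There is a $q\times\nu$ matrix $U$ with orthonormal columns, supported on the indices less than $j$, such that
\begin{enumerate}
\item[(i)] $\|(E-J)U\|_F^2\le C\eta\nu$;
\item[(ii)] the rows of $JU$ of index greater than $j$ form a matrix whose $\nu$ singular values are all at least $\varepsilon^2$.
\end{enumerate}
\end{prop}

\begin{proof}
For $0\le l<\nu$, let $\beta_l=\varepsilon^{-2}e^{l/d}$. Let $A_l$ consist of $h_l=2\lceil\varepsilon\beta_l/2\rceil$ consecutive integers, starting at $\lceil\beta_l\rceil$. Then $h_l=\varepsilon\beta_l(1+O(\varepsilon))$, and the elements of $A_l$ equal $\beta_l(1+O(\varepsilon))$. The sets $A_l$ are disjoint, and they lie in $[1,2\varepsilon q]$ because $\beta_l\le\varepsilon^{-2}\sqrt q\le\varepsilon q$.

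For an index $j$ at distance more than $2\varepsilon q$ from both ends, let $U_j$ have as columns the normalized indicators $u_l$ of the sets $j-A_l$. Let $v_l$ be the normalized indicator of $j+A_l$. Exactly half of the pairs in $A_l\times A_{l'}$ have an odd sum, so \eqref{J} gives
\[
v_l^TJu_{l'}=\frac{\sqrt{h_lh_{l'}}}{\pi(\beta_l+\beta_{l'})}(1+O(\varepsilon))
=\frac{\varepsilon}{2\pi}\sech\Big(\frac{l-l'}{2d}\Big)(1+O(\varepsilon)).
\]
By Poisson summation, the Toeplitz matrix with entries $\sech((l-l')/2d)$ has the symbol
\[
2\pi d\sum_{k\in\mathbb Z}\sech\big(\pi d(\omega+2\pi k)\big)\ge2\pi d\,e^{-10d}=2\pi d\,\varepsilon/c_0.
\]
Its row sums are at most $Cd$. The smallest singular value of $[v_l^TJu_{l'}]$ is therefore at least $\varepsilon^2d(1/c_0-C)\ge\varepsilon^2$. Since the $v_l$ are orthonormal, $U_j$ satisfies (ii).

To prove (i), note that $\|E\|\le1$, \eqref{sigma} and $\eta w\ge1$ imply
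\[
\big\|(E-J)|\Sigma|^{1/2}\big\|_F^2\le2\|\Sigma\|_1-2\langle E,\Sigma\rangle_F\le C\eta qw.
\]
Extend the definition of $U_j$ to all $q$ indices by skew-cyclic shifts. The matrix $\sum_jU_jU_j^T$ is skew-circulant, and its eigenvalue at $\omega$ is
\[
\sum_l\Big|\sum_k(u_l)_ke^{-ik\omega}\Big|^2
\le\sum_l\min\Big\{h_l,\frac{1}{h_l\sin^2(\omega/2)}\Big\}\le\frac{Cd}{|\sin(\omega/2)|}.
\]
Hence $\sum_jU_jU_j^T\preceq Cd(I+|\Sigma|)$, and
\[
\sum_j\|(E-J)U_j\|_F^2\le Cd(4q+C\eta qw)\le C\eta\nu q.
\]
By Markov's inequality, (i) holds for all but $q/4$ indices. Fewer than $q/4$ indices are too close to an end.
\end{proof}

We come to the central estimate. The exponent $1+a$ corresponds to unrestricted memory, and the point is that low rank reduces it.

\begin{prop}\label{prop:core}
Let $L\ge1$ and $1\le m\le dwL/56$ be integers. Let $X$ be a real lower triangular matrix of order $q^L$ whose diagonal entries are at most $1$ and whose corners have rank at most $m$. Suppose that $X_{\mathcal I}$ is $\tau$-sectorial for every family $\mathcal I$ of at most $(m+1)q$ disjoint intervals. Then
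\[
\one^TX\one\le q^{L(1+a(1-\eta/4))}.
\]
\end{prop}

\begin{proof}
For an interval $I$ put $\lambda(I)=\one_I^TX\one_I/|I|\ge0$. We may assume that $\lambda$ is positive on the whole index set. Starting from that set, we descend in $L$ stages to a single index, keeping $\lambda$ positive.

\emph{One stage.} Divide the current interval $I$ into $q$ equal parts $I_1,\dots,I_q$, and let $Y$ be the corresponding matrix $X_{\mathcal I}$. Its diagonal entries are the numbers $\lambda(I_j)$. Denote their mean by $\bar\lambda$ and their maximum by $\lambda^*$. Then $\lambda^*>0$, since otherwise $\cH(Y)=0$ and $\lambda(I)=0$.

By Proposition~\ref{prop:norm} with $k=1$, the matrix $E=\cS(Y)/(\tau'\lambda^*)$ is a contraction. As $Y$ is triangular,
\[
\lambda(I)=\frac1q\one^TY\one=\bar\lambda+\frac1q\langle\cS(Y),\Sigma\rangle_F=\bar\lambda+\theta h\lambda^*,
\]
where
\[
h=\frac2\pi\tau'w,\qquad\theta=\frac{\langle E,\Sigma\rangle_F}{\frac2\pi qw}\le1+\eta.
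\]
The last inequality follows from \eqref{sigma} and $w\ge\eta^{-2}$.

If $\lambda(I)\le(1+h(1-\eta))\lambda^*$, we pass to a part on which $\lambda=\lambda^*$. Then $\log\lambda$ decreases by at most $h(1-\eta)$.

Otherwise we call the stage \emph{critical}. In this case $\theta>1-\eta$ and $\lambda^*-\bar\lambda<2\eta h\lambda^*$. By Proposition~\ref{prop:stab}, at least half of the indices are good for $E$. One of these satisfies $\lambda(I_j)\ge(1-4\eta h)\lambda^*$, and we pass to that part. Since $\lambda(I)\le(1+h(1+\eta))\lambda^*$, the value of $\log\lambda$ decreases by at most $h(1+6\eta)$.

\emph{There are at most $2m/\nu$ critical stages.} Suppose not, and select $S=\lfloor2m/\nu\rfloor+1\le m+1$ of them. At the $s$th selected stage, let $\lambda_s^*$, $E_s$, $j_s$ and $U_s$ be the objects found above.

Let $\mathcal I$ consist of the $q-1$ parts that were not chosen, at each of these stages. These intervals are disjoint. Those of stage $s$ lie to the left or to the right of the final index of the descent according as their number is less or greater than $j_s$.

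Let $D$ be diagonal, with the entry $\lambda_s^*$ for every interval of stage $s$. The matrix $\hat Y=D^{-1/2}X_{\mathcal I}D^{-1/2}$ is $\tau$-sectorial, with diagonal entries at most $1$. Put $\hat E=\cS(\hat Y)/\tau'$. Its principal submatrix belonging to stage $s$ is $E_s$ with row and column $j_s$ deleted.

Group the coordinates by stages, delete the zero row $j_s$ of each $U_s$, and let $U$ be the direct sum of the resulting matrices. It has $k=S\nu$ orthonormal columns, all supported on left intervals. Proposition~\ref{prop:norm} gives
\begin{equation}\label{sat}
\|\hat EU\|_F^2\le k.
\end{equation}
Let $W$ be the direct sum of the matrices $JU_s$ with row $j_s$ deleted. Each deleted row has norm at most $1$, so $\|W\|_F^2\ge k(1-1/\nu)$. Let $W'$ be the block diagonal part of $\hat EU$. By Proposition~\ref{prop:stab}(i),
\[
\|W'-W\|_F^2\le C\eta k,\qquad\text{and hence}\qquad\|W'\|_F^2\ge(1-C\sqrt\eta)k.
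\]
In view of \eqref{sat}, the blocks that couple different stages must be small:
\[
\|\hat EU-W'\|_F^2=\|\hat EU\|_F^2-\|W'\|_F^2\le C\sqrt\eta\,k.
\]
Altogether, $\|\hat EU-W\|_F^2\le C\varepsilon^5k\le\varepsilon^4k/2$.

Now keep only the rows that belong to right intervals. By Proposition~\ref{prop:stab}(ii), this part of $W$ has $k$ singular values of size at least $\varepsilon^2$. The Eckart--Young theorem shows that the same part of $\hat EU$ has rank at least $k/2>m$. But this part is a corner of $X$ multiplied on both sides by other matrices, which is a contradiction.

\emph{Conclusion.} The number of critical stages is at most $2m/\nu\le4m/(dw)\le L/14$. At the final index $\lambda\le1$. Consequently
\[
\log\frac{\one^TX\one}{q^L}\le hL(1-\eta)+7\eta h\frac L{14}=hL(1-\eta/2).
\]
Since $h\le aw(1+\eta/4)$, the assertion follows.
\end{proof}

\subsection{Construction of slowly converging systems}

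Fix $N$ and a memory $\mathcal V$ of size at most $m$. Let $\mathcal X$ be the space of real matrices, indexed by $0,\dots,N$, whose $k$th row belongs to $V_{k-1}$ for every $k$. These matrices are strictly lower triangular. By \eqref{nest}, the first $k$ coordinates of any row of index at least $k$ form a vector in $V_{k-1}$. Hence all their corners have rank at most $m$.

The orthogonal complement $\mathcal X^\perp$ consists of the matrices $T$ with $\sum_lv_lT_{kl}=0$ for all $v\in V_{k-1}$ and $k\le N$. For $\delta\in\R^{N+1}$, put
\[
\mathbf s_k=\one_{\{0,\dots,k\}},\qquad G(\delta)=\sum_{k=0}^N\delta_k\mathbf s_k\mathbf s_k^T.
\]

\begin{prop}\label{prop:real}
Let all $\delta_k$ be positive, and let $T\in\mathcal X^\perp$ satisfy $\cH(T)\succ0$. Then there is a system \eqref{main} of order $N+1$, with $\tilde M=I$ and $\hat M$ arbitrarily close to $I$, such that
\[
\cF(A)=\Big\{\frac{y^*Ty}{y^*G(\delta)y}:y\ne0\Big\},\qquad
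\|r^{(k)}\|^2=\sum_{j\ge k}\delta_j\quad(0\le k\le N).
\]
These iterates do not change if earlier corrections $x^{(l+1)}-x^{(l)}$, $l<k$, are added to $\mathcal Z_k$.
\end{prop}

\begin{proof}
Put $y_k=\sum_{j\ge k}\sqrt{\delta_j}\,e_j$ and $R=[y_0,\dots,y_N]$, so that $R^TR=G(\delta)$. Let $A=R^{-T}TR^{-1}$, which has the stated field of values. Define $D$ by $Dy_k=\sqrt{\delta_k}\,e_k$. For small $t>0$, set $\hat M=(A+tD)^{-1}A$, so that $A\hat M^{-1}=A+tD$. Take $b=y_0$ and $x^{(0)}=0$.

Suppose that $r^{(l)}=y_l$ for $l\le k<N$. The space $A\mathcal Z_k$, with or without the earlier corrections, is contained in
\[
\{Ar[v]:v\in V_k\}+\spn\{e_0,\dots,e_k\}.
\]
The vector $y_{k+1}$ is orthogonal to the first summand because $T\in\mathcal X^\perp$, and it is clearly orthogonal to the second. Moreover, $A\mathcal Z_k$ contains $Dy_k=y_k-y_{k+1}$. Hence $r^{(k+1)}=y_{k+1}$.
\end{proof}

\begin{thm}\label{thm:lower}
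There are absolute constants $c,C,N_0$ with the following property. Let $N\ge N_0$, and let $\mathcal V$ be a memory of size at most $m\le c\log N\log\log N$. Then there are a system \eqref{main} of order $N+1$, two splitting matrices as close to each other as desired, and a truncated sector
\[
\Omega=\{z:1\le\re z\le\kappa,\ \tau|\im z|\le\re z\}
\]
containing both $\cF(A\tilde M^{-1})$ and $\cF(A\hat M^{-1})$, such that
\[
Ng(\Omega)\ge N^{\,c\exp(-Cm/\log N)}\qquad\text{and}\qquad\|r^{(N)}\|\ge\|r^{(0)}\|/\sqrt2.
\]
The same holds if all earlier corrections are included in every search space.
\end{thm}

\begin{proof}
Use the parameters of Subsection~\ref{sub31} with $d=\lceil56m/\log N\rceil$. Let $L$ be the least integer with $q^L>N$, so that $m\le dwL/56$. Put
\[
\Gamma=q^{L(1+a(1-\eta/4))},\qquad\kappa=9(m+1)q\,\Gamma.
\]
We claim that there are $\delta\in\R^{N+1}$ and $T\in\mathcal X^\perp$ for which, with $G=G(\delta)$,
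\begin{equation}\label{primal}
\cH(T)-G\succ0,\quad\cH(T)+i\tau\cS(T)\succ0,\quad\kappa G-\cH(T)\succ0,\quad\delta_N-\sum_{k<N}\delta_k>0.
\end{equation}

Suppose not. The four expressions depend linearly on $(\delta,T)$, and the range of this linear map misses an open convex cone. By separation, there are real symmetric matrices $W_1,W_3\succeq0$, a Hermitian matrix $W_2+iK\succeq0$ with $W_2$ and $K$ real, and a number $\lambda\ge0$, not all zero, such that
\[
\langle W_1+W_2-W_3+\tau K,T\rangle_F+\langle\kappa W_3-W_1,G(\delta)\rangle_F
+\lambda\Big(\delta_N-\sum_{k<N}\delta_k\Big)=0
\]
for all $\delta$ and all $T\in\mathcal X^\perp$. This means that $X_0=W_1+W_2-W_3+\tau K$ belongs to $\mathcal X$, and that
\begin{equation}\label{dual}
\kappa\,\mathbf s_k^TW_3\mathbf s_k=\mathbf s_k^TW_1\mathbf s_k+\lambda\quad(k<N),\qquad
\kappa\,\mathbf s_N^TW_3\mathbf s_N=\mathbf s_N^TW_1\mathbf s_N-\lambda.
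\end{equation}

Let $\mu=\max_k\mathbf s_k^TW_3\mathbf s_k$. If $\mu=0$, then $W_3=0$ and $W_1+W_2$ has zero diagonal, so all multipliers vanish. We may therefore normalize so that $4(m+1)q\mu=1$. The indicator of an interval is one of the $\mathbf s_k$ or a difference of two of them. Hence $\one_I^TW_3\one_I\le4\mu$ for every interval $I$.

Fix $k\le N$. A prime will mean that a matrix is restricted to the indices $0,\dots,k$ and then padded with zeros to order $q^L$. Let $X=I+X_0'$. For a family $\mathcal I$ of at most $(m+1)q$ disjoint intervals, $\tr(W_3')_{\mathcal I}\le1$, and so $(W_3')_{\mathcal I}\preceq I$. It follows that
\[
\pm i\,\cS(X_{\mathcal I})=\pm i\tau K'_{\mathcal I}\preceq\tau(W_2')_{\mathcal I}\preceq\tau\,\cH(X_{\mathcal I}).
\]
Thus Proposition~\ref{prop:core} applies to $X$ and gives
\[
\mathbf s_k^TW_1\mathbf s_k\le\mathbf s_k^TX_0\mathbf s_k+\mu\le\one^TX\one\le\Gamma.
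\]
Now \eqref{dual} yields first $\lambda\le\Gamma$ and then $\kappa\mu\le2\Gamma$. This says that $\kappa\le8(m+1)q\Gamma$, contrary to the choice of $\kappa$. The claim is proved.

By \eqref{primal}, $(\kappa-1)G\succ0$, so all $\delta_k$ are positive. Apply Proposition~\ref{prop:real}. The first three inequalities in \eqref{primal}, together with the complex conjugate of the second, put $\cF(A)$ in the interior of $\Omega$. So $\cF(A\hat M^{-1})\subset\Omega$ when $\hat M$ is close enough to $I$. The last inequality gives $\|r^{(N)}\|^2>\|r^{(0)}\|^2/2$.

It remains to estimate $g(\Omega)$. The set $\Omega$ lies in the disk $|z|\le R=2\kappa/\tau$ and in the sector $|\arg z|\le\frac\pi2(1-a)$. Consider the domain
\[
|z|<2R,\qquad|\arg(-z)|<\tfrac\pi2(1+a).
\]
The harmonic function $\re\,(-z/2R)^{1/(1+a)}$ vanishes on its straight sides and is at most $1$ on its arc, where $g_\Omega\ge\log2$. The maximum principle gives $g_\Omega(-1)\ge(\log2)(2R)^{-1/(1+a)}$. Harnack's inequality in $|z+1|<2$ gives $g(\Omega)\ge g_\Omega(-1)/3$.

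Since $q^L\le qN$, we have $\kappa\le9(m+1)q^3N^{1+a(1-\eta/4)}$. Using $\tau/2\le a\le1$, we obtain
\[
\log\big(Ng(\Omega)\big)\ge\frac{a\eta}{4(1+a)}\log N-C\eta^{-2}-\log m
\ge\frac{\eta^5}{16}\log N-C\eta^{-2}-\log m.
\]
Finally, $\eta\ge c\exp(-Cm/\log N)$. If the constant in the hypothesis on $m$ is small and $N_0$ is large, then $\eta\ge(\log N)^{-1/10}$. The right-hand side above is then at least $(\eta^5/32)\log N$, which completes the proof.
\end{proof}

\begin{rem}
The solves may also be made in alternation. Suppose that a first half-step minimizes over the directions in $\mathcal Z_k$ that do not involve $\hat M$, giving the residual $r^{(k+1/2)}$. Suppose that a second half-step minimizes over these directions together with all $\hat M^{-1}r^{(l+1/2)}$, $l\le k$. The two inequalities of Theorem~\ref{thm:lower} remain valid for a system of order $2N+2$ with $\cF(A\tilde M^{-1})\subset\Omega$, although nothing is then claimed about the second splitting.

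To see this, replace $A$ by $\left[\begin{smallmatrix}A&0\\ tI&2I\end{smallmatrix}\right]$ with small $t>0$, and place the vectors $y_k$ in the first block. The second block of $r^{(k+1/2)}$ is $-t\,r[v]$ for some $v\in V_k$. Here $v_k\ne0$, because otherwise the correction to $y_k$ would be orthogonal to $y_k$ and hence zero, contradicting $\langle y_k,Ay_k\rangle>0$. The half-step residuals are therefore linearly independent. We can choose a nonsingular $\hat M$ with $A\hat M^{-1}r^{(k+1/2)}=y_k-y_{k+1}$, and the proof of Proposition~\ref{prop:real} applies.
\end{rem}

\section{A memory that attains the bound}\label{sec4}

We now show that Theorem~\ref{thm:lower} is sharp. The notation of Section~\ref{sec3} is no longer in force.

\subsection{Running averages and a convergence criterion}

Given $0<\rho<1$ and a finite set $\Pi\subset(0,\infty)$, consider the memory
\begin{equation}\label{ema}
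V_k=\spn\big\{e_k,\ e_{k-1},\ (\theta_p^{\,k-l})_{l=0}^k\ (p\in\Pi)\big\},\qquad\theta_p=\rho\,\frac{1-p}{1+p},
\end{equation}
with $e_{-1}=0$. It adds $|\Pi|$ exponentially weighted sums to the two residuals kept by TSTMR.

We identify the unit disk with the right half-plane through $s=(1-z)/(1+z)$. Let $\mathcal R$ be the complex span of $1$, $z$, $z^2$ and the functions $1/(s+p)$, $p\in\Pi$. If $R(z)=\sum_jR_jz^j$ belongs to $\mathcal R$, then $(R_{k-l}\rho^{k-l})_{l<k}$ belongs to the complexification of $V_{k-1}$.

\begin{prop}\label{prop:cert}
Let $\cF(B)\subset\Omega$, where $B=A\tilde M^{-1}$ or $B=A\hat M^{-1}$. Suppose that $X,Y\in\mathcal R$, $\lambda>0$ and $\Lambda\ge1$ satisfy the following conditions, in the variable $z$:
\begin{enumerate}
\item[(i)] $X(0)=0$, and $\re(Y-\zeta X)\ge0$ on $|z|=1$ for every $\zeta\in\Omega$;
\item[(ii)] $\re Y(\rho)\le-\lambda$;
\item[(iii)] $Y=\beta_1Y_1+\beta_2Y_2$, where the $Y_i$ are analytic with nonnegative real part in the disk and $\sum_i|\beta_i|\re Y_i(\rho)\le\Lambda\lambda$.
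\end{enumerate}
Then the method with memory \eqref{ema} satisfies
\[
\|r^{(N)}\|^2\le\frac{528\,\Lambda^2}{\rho^{-2N}-1}\,\|r^{(0)}\|^2.
\]
\end{prop}

\begin{proof}
Assume that $\|r^{(0)}\|=1$. Put $E_k=\rho^{-2k}\|r^{(k)}\|^2$ for $0\le k\le N$ and $E_k=0$ otherwise, and let $u(z)=\sum_{k\le N}\rho^{-k}z^kr^{(k)}$. For $R\in\mathcal R$ and any matrix $W$, the mean of $R\langle u,Wu\rangle$ over the unit circle is
\[
\sum_{k\le N}\rho^{-2k}\sum_{l\le k}R_{k-l}\rho^{k-l}\langle r^{(k)},Wr^{(l)}\rangle.
\]
By \eqref{orth}, the mean of $X\langle u,Bu\rangle$ is zero. Similarly, the mean of $Y\|u\|^2$ is $\sum_kE_kS_k$, where $S_k$ is the Taylor polynomial of $Y$ of degree $k$ evaluated at $\rho$. Condition (i) gives $\re\sum_kE_kS_k\ge0$, so by (ii)
\[
\lambda\sum_kE_k\le\Big|\sum_kE_k\big(Y(\rho)-S_k\big)\Big|=\Big|\sum_{k\ge0}U_k(E_k-E_{k-1})\Big|,
\qquad U_k=\sum_{j\ge k}\big(Y(\rho)-S_j\big).
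\]
If $\mu_i$ is the Herglotz measure of $Y_i$, then
\[
U_k=2\sum_i\beta_i\int\frac{(\rho\bar\xi)^{k+1}}{(1-\rho\bar\xi)^2}\,d\mu_i(\xi),\qquad
\re Y_i(\rho)=\int\frac{1-\rho^2}{|1-\rho\bar\xi|^2}\,d\mu_i(\xi).
\]
Hence $|U_k|\le2\Lambda\lambda\rho^k/(1-\rho)$ by (iii).

The residual norms are nonincreasing, so $E_k-E_{k-1}\le(1-\rho^2)E_k$ for $k\ge1$. Also $\sum_k\rho^k(E_k-E_{k-1})\ge0$. Thus $\sum_k\rho^k|E_k-E_{k-1}|$ is at most twice the corresponding sum of positive parts, and
\[
(1-\rho)\sum_kE_k\le4\Lambda+8\Lambda(1-\rho)\sum_k\rho^kE_k.
\]
The terms on the right with $\rho^k\le1/(16\Lambda)$ contribute at most half of the left-hand side. For the others we use $\rho^kE_k\le\rho^{-k}$, and these bounds sum to at most $16\Lambda/(1-\rho)$. Therefore $(1-\rho)\sum_kE_k\le264\Lambda^2$. The result follows from
\[
(1-\rho)\sum_kE_k\ge(1-\rho)\|r^{(N)}\|^2\sum_{k\le N}\rho^{-2k}\ge\tfrac12(\rho^{-2N}-1)\|r^{(N)}\|^2.\qedhere
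\]
\end{proof}

\subsection{Rational approximation that preserves positivity}

Let $\mathcal P$ be the set of analytic functions with positive real part on $\re s>0$. The Schwarz--Pick inequality for $\Psi\in\mathcal P$ reads $|\Psi'(s)|\le\re\Psi(s)/\re s$.

\begin{prop}\label{prop:approx}
Let $0<\eta\le\sigma\le1/2$, let $L\ge1$ be an integer, and put $\alpha=e^{-L}$. Let $\Pi$ consist of $d+1$ points in each interval $[e^j,e^{j+1})$, $-L\le j<L$, where $d\ge C(\sigma^{-2}+\log(1/\eta))$. Then there is a complex linear map $\cL$ from $\spn\mathcal P$ to $\mathcal R$ such that, for every $\Psi\in\mathcal P$,
\begin{enumerate}
\item[(i)] $\re\cL\Psi\ge0$ on $\re s\ge0$;
\item[(ii)] $|\cL\Psi(s)-\Psi(s^{1-\eta})|\le C\sigma\re\Psi(s^{1-\eta})$ for $\alpha/\sigma\le s\le\sigma/\alpha$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Smoothing.} Put $\Phi(x)=\Psi(e^{(1-\eta)x})$ and $\phi=\re\Phi$. Integrating the Schwarz--Pick inequality gives, for real $y,y'$ and $|\theta|\le\pi/2$,
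\[
|\Phi(y')-\Phi(y)|\le\big(e^{(1-\eta)|y'-y|}-1\big)\phi(y),\qquad
\phi(y')\ge e^{-|y'-y|}\phi(y),\qquad\phi(y+i\theta)\ge\tfrac\eta2\phi(y).
\]
Let
\[
f_0(x)=\frac1{\sigma\sqrt{2\pi}}\int_\R\Phi(y)\,e^{-(x-y)^2/2\sigma^2}\,dy.
\]
This function is entire, and for real $y$ it satisfies
\begin{align}
|f_0(x)-\Phi(y)|&\le Ce^{5/\sigma^2}e^{(1-\eta)|\re x-y|}\phi(y)&&(|\im x|\le\pi),\label{f1}\\
\re f_0(x)&\ge c\eta\,\phi(\re x)&&(|\im x|\le\pi/2),\label{f2}\\
|f_0(x)-\Phi(y)|&\le C\sigma\phi(y)&&(x\in\R,\ |x-y|\le\sigma).\label{f3}
\end{align}
Estimates \eqref{f1} and \eqref{f3} follow directly from the first inequality above. For \eqref{f2}, move the line of integration to $\im y=\im x$ and use the other two.

Set
\[
x(s)=\log\frac{s+\alpha}{1+\alpha s},\qquad f(s)=f_0(x(s)).
\]
Then $f$ is analytic on the Riemann sphere outside $[-1/\alpha,-\alpha]$. For $\re s\ge0$ we have $|\im x(s)|<\pi/2$. Moreover, $y=\re x(s)$ is within $C$ of the point of $[-L,L]$ nearest to $\log|s|$.

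\emph{Interpolation.} Single out one point $p_j\in\Pi$ in each interval $[e^j,e^{j+1})$, and let $\mathcal B(s)=\prod(s-p)/(s+p)$, the product being taken over the remaining points of $\Pi$. Let $\Gamma$ be the clockwise boundary of
\[
\{t:\alpha/2\le|t|\le2/\alpha,\ |\arg(-t)|\le\pi/4\}.
\]
For $t\in\Gamma$ and $\re s\ge0$ we have
\[
\big|\re x(t)-\log|t|\big|\le C,\qquad|t-s|\ge c\max\{|t|,|s|\},\qquad|\mathcal B(s)|\le1,\qquad|\mathcal B(t)|\ge e^{cd}.
\]
For the last inequality, observe that every factor of $\mathcal B(t)$ has modulus at least $1$. At least $d$ factors have $p$ within a factor $2e$ of $|t|$, and these have modulus at least $1+c$.

Let $R_j$ be the linear combination of $1$ and the functions $1/(s+p)$, with $\mathcal B(p)=0$, that interpolates $f$ at the zeros of $(s-p_j)\mathcal B(s)$. Fix $s$ with $\re s\ge0$, and let $y=\re x(s)$. Hermite's formula gives
\[
f(s)-R_j(s)=\frac1{2\pi i}\int_\Gamma\frac{(s-p_j)\mathcal B(s)}{(t-p_j)\mathcal B(t)}\,\frac{f(t)-\Phi(y)}{t-s}\,dt.
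\]
The constant $\Phi(y)$ may be subtracted because $1/\mathcal B$ is analytic inside $\Gamma$.

Let $\delta(t)$ be the distance from $\log|t|$ to the interval with endpoints $j$ and $y$. Then
\[
\frac{|s-p_j|\,|t|}{|t-p_j|\,|t-s|}\le C\frac{\max\{|s|,p_j\}\,|t|}{\max\{|t|,p_j\}\max\{|t|,|s|\}}\le Ce^{-\delta(t)},
\qquad\big|\log|t|-y\big|\le\delta(t)+|j-y|.
\]
Combining this with \eqref{f1} and $\int_\Gamma e^{-\eta\delta(t)}|dt|/|t|\le C(|j-y|+1/\eta)$, we find
\begin{equation}\label{Rj}
|f(s)-R_j(s)|\le Ce^{5/\sigma^2-cd}\big(|j-y|+1/\eta\big)e^{(1-\eta)|j-y|}\phi(y).
\end{equation}

\emph{Patching.} Put $P_j(s)=s/(s+p_j)$ for $-L<j<L$, together with $P_{-L}=1$ and $P_L=0$. The functions $D_j=P_j-P_{j+1}$, $-L\le j<L$, sum to $1$. They satisfy $|D_j(s)|\le Ce^{-|j-y|}$ for $\re s\ge0$, as one sees from
\[
D_j(s)=\frac{s(p_{j+1}-p_j)}{(s+p_j)(s+p_{j+1})}
\]
for the interior indices, and directly for the first and last index.

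Define $\cL\Psi=\sum_jD_jR_j$. This function depends linearly on $\Psi$, is bounded at infinity, and has only simple poles, which lie in $-\Pi$. So it belongs to $\mathcal R$. Summing \eqref{Rj} gives
\[
|f(s)-\cL\Psi(s)|\le C\eta^{-2}e^{5/\sigma^2-cd}\phi(y).
\]
By the assumption on $d$, this is at most half of the lower bound in \eqref{f2}, which proves (i). For $s$ in the range of (ii) we have $|x(s)-\log s|\le\sigma$. Hence (ii) follows from \eqref{f3} and $\eta\le\sigma$.
\end{proof}

\subsection{The upper bound and the proof of the main theorem}

\begin{thm}\label{thm:upper}
There are absolute constants $\sigma,C,N_0$ such that, for $N\ge N_0$ and $0<\eta\le\sigma$, some memory of the form \eqref{ema} has size at most $C\log(1/\eta)\log N$ and delay $\Delta_N(\mathcal V)\le CN^\eta$.
\end{thm}

\begin{proof}
We shall fix a small constant $\vartheta$, then a smaller constant $\sigma$, then a large constant $C_1$, and finally $N_0$. Define
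\[
s_0=\frac{C_1}N,\qquad\rho=\frac{1-s_0}{1+s_0},\qquad s_1=e^\vartheta s_0^{1-\eta},\qquad
\gamma=\frac{1-s_1}{1+s_1},\qquad g=\log\frac1\gamma.
\]
For $N\ge N_0$ we have $1-\rho\le g\le1$ and $Ng\le3eC_1N^\eta$. Choose $\Pi$ as in Proposition~\ref{prop:approx}, with $L=\lceil\log(N/\sigma)\rceil$ and the least admissible $d$. The memory \eqref{ema} then has the required size.

It suffices to show that the residual is halved after $N$ steps whenever $\cF(B)\subset\Omega$ and $g(\Omega)>g$, with $B$ as in Proposition~\ref{prop:cert}. The sublevel sets of the Green function of a convex set are convex \cite{Pom}. Replacing $\Omega$ by one of them, or by a disk if it is a point, we may assume that $g(\Omega)=g$.

Let $\psi$ map the exterior of the unit disk conformally onto the complement of $\Omega$, with $\psi(\infty)=\infty$ and $\psi(1/\gamma)=0$. For $|z|<1$ and $\zeta\in\Omega$, put
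\[
F(z)=\frac{z\,\psi(1/z)}{\psi'(1/z)},\qquad H(z)=\frac{z}{\psi'(1/z)},\qquad\Psi_\zeta=F-\zeta H.
\]
Then $H(0)=0$ and $\Psi_\zeta(0)=1$. Dilations about $\zeta$ enlarge $\Omega$, so $g_\Omega$ is nondecreasing along the rays issuing from $\zeta$. This says that $\re\Psi_\zeta\ge0$, and hence $\Psi_\zeta\in\mathcal P$.

Let $\zeta_1$ be the point of $\Omega$ nearest to the origin, and let $\mu=|\zeta_1|$. There is a point $\zeta_2\in\Omega$ with $|\zeta_2-\zeta_1|=\mu/3$, since otherwise comparison with a disk would give $g\ge\log3$. Thus
\[
F=\beta_1\Psi_{\zeta_1}+\beta_2\Psi_{\zeta_2},\qquad
\beta_1=\frac{\zeta_2}{\zeta_2-\zeta_1},\quad\beta_2=\frac{\zeta_1}{\zeta_1-\zeta_2},\quad|\beta_i|\le4.
\]
The function $g_\Omega$ is positive and harmonic in the disk of radius $\mu$ about the origin. Therefore $|H(\gamma)|=|\nabla g_\Omega(0)|\le2g/\mu$. Since $F(\gamma)=0$, we get $|\Psi_{\zeta_i}(\gamma)|\le3g$.

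Regard these functions as functions of $y=\log s$. By the Schwarz--Pick inequality, $\Psi_{\zeta_1}$, $\Psi_{\zeta_2}$ and $F$ are bounded by $Cg$ on the disk $|y-\log s_1|\le1$. At its center $F=0$ and
\[
\frac{dF}{dy}=\Big(-\frac1\gamma\Big)\Big(-\frac{1-\gamma^2}2\Big)=\sinh g\ge g.
\]
Taylor's formula shows that, for a sufficiently small absolute constant $\vartheta$,
\begin{equation}\label{neg}
\re F\le-\vartheta g+C\vartheta^2g\le-\vartheta g/2\qquad\text{at }s=e^{-\vartheta}s_1=s_0^{1-\eta}.
\end{equation}

From now on we use the variable $z$. Proposition~\ref{prop:approx}(ii) at $s=1$ gives $|1-\cL\Psi_\zeta(0)|\le C_2\sigma$, with an absolute constant $C_2$. Define the linear map
\[
\cL'\Psi=\cL\Psi+\big(\Psi(0)-\cL\Psi(0)\big)(1-z)^2+2C_2\sigma\,\Psi(0)(1-z).
\]
Since $|1-z|^2\le2\re(1-z)$ for $|z|\le1$, every $\cL'\Psi_\zeta$ has nonnegative real part on the closed disk. Put
\[
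X=\cL'H,\qquad Y=\cL'F,\qquad Y_i=\cL'\Psi_{\zeta_i}.
\]
These functions belong to $\mathcal R$. We have $X(0)=0$ and $Y-\zeta X=\cL'\Psi_\zeta$, so condition (i) of Proposition~\ref{prop:cert} holds.

By Proposition~\ref{prop:approx}(ii) at $s=s_0$ and the inequality $1-\rho\le g$, the number $Y_i(\rho)$ differs by at most $C\sigma g$ from the value of $\Psi_{\zeta_i}$ at $s=s_0^{1-\eta}$. If $\sigma$ is small compared with $\vartheta$, then \eqref{neg} gives conditions (ii) and (iii) with $\lambda=\vartheta g/4$ and $\Lambda=C/\vartheta$. This value of $\Lambda$ does not depend on $C_1$, while $\rho^{-2N}\ge e^{4C_1}$. For large $C_1$, Proposition~\ref{prop:cert} yields $\|r^{(N)}\|\le\frac12\|r^{(0)}\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the range of Theorem~\ref{thm:lower}, that theorem gives the lower bound. Outside this range, the power of $N$ on the left of \eqref{tradeoff} is bounded once $C$ is large enough. So it suffices to show that $\Delta_N(m)\ge1/2$ for all $N$ and $m$.

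Apply Proposition~\ref{prop:real} with $T=I$, $\delta_N=1/2$ and $\delta_k=1/(2N)$ for $k<N$. The eigenvalues of $G(\delta)$ lie in $[1/(8N),2N]$. Hence $\cF(A)$ lies in the interval $\Omega=[1/(2N),8N]$, for which
\[
g(\Omega)=\log\frac{4N+1}{4N-1}\ge\frac1{2N},
\]
while $\|r^{(N)}\|^2=\|r^{(0)}\|^2/2$.

For the upper bound, suppose first that $N\ge N_0$ and that $m$ is at least a large multiple of $\log N$. Then Theorem~\ref{thm:upper} applies with $\eta=\exp(-cm/\log N)$.

In the remaining cases it suffices to show that $\Delta_N(1)\le CN$. Let $\cF(B)\subset\Omega$ and $\zeta\in\Omega$. If $g(\Omega)$ exceeds a suitable constant, comparison with a segment contained in $\Omega$ shows that the diameter of $\Omega$ is at most $|\zeta|/4$. The norm of a matrix is at most twice its numerical radius, so $\|I-B/\zeta\|\le1/2$. The first step of \eqref{method} then halves the residual.
\end{proof}

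\section{Conclusions}\label{sec5}

For minimum residual methods with two splittings and a memory prescribed independently of the data, the tradeoff between storage and worst-case speed is given by \eqref{tradeoff}. A two-dimensional search is enough for convergence under \eqref{cond}. To obtain the field-of-values rate of unrestarted GMRES over $N$ steps, a memory of order $\log N\log\log N$ is necessary and sufficient. Time-varying weights improve on fixed exponential averages by at most a constant factor in this memory requirement. Storing all past corrections does not remove the lower bound.

The results are asymptotic and assume exact arithmetic. Our constants are far too large to guide the choice of $m$ in practice, and no numerical experiments are claimed. The lower bound also uses both defining features of the class. It does not cover rules that select the retained combinations of preconditioned residuals from the data, such as that of \cite{deS}. Nor does it cover a single splitting, or two solvers run separately. Whether the same threshold holds in those settings remains open.

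\end{document}
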